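# The optimal first-order rates extend to fully composite optimization at a logarithmic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $h(f_1,\dots,f_m)+g$, where the $f_i$ are $L$-smooth and $\mu$-strongly convex, $h$ is a known max-type function, and $g$ is convex. For $m=1$, the optimal rates are attained by Prox-ITEM and OptISTA. For $m\ge2$, the available guarantees are those of Nesterov's method. They require asymptotically twice as many oracle calls when $\mu>0$, and $\sqrt2$ times as many when $\mu=0$. We close both gaps. For every $m$, we give a method with exactly the triple momentum rate $1-\sqrt{\mu/L}$. We also show that the oracle complexity with $m$ components is at most $1+\eta$ times the complexity with one component, plus $O_\eta(\log m)$, uniformly down to $\mu=0$. A lower bound shows that the logarithmic term is necessary: the triple momentum rate is attainable over $N$ calls if and only if $\log m=o(N)$.

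**Mathematics subject classification 2020.** 65K05, 68Q25, 90C25, 90C47

## 1 Introduction

In minimax, robust, and constrained optimization, the nonsmooth structure acts on the values of several smooth functions. This leads to the fully composite problem

$$\operatorname*{minimize}_{x\in\mathcal H}\quad F(x)=h(f(x))+g(x),\qquad f=(f_1,\dots,f_m).\tag{1.1}$$

**Assumption 1.1.**

1. $\mathcal H$ is a real Hilbert space.
2. Each $f_i:\mathcal H\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0\le\mu<L$.
3. $h(u)=\max_{\lambda\in\Lambda}(\langle\lambda,u\rangle-\psi(\lambda))$. Here $\Lambda$ is a nonempty compact convex subset of the probability simplex $\Delta_m$, and $\psi:\Lambda\to\mathbb R$ is convex and continuous.
4. $g$ is proper, convex, and lower semicontinuous, and $F$ has a minimizer $x^\star$.

Examples of $h$ include the maximum, the softmax, and the conditional value-at-risk. Smooth constraints $c_i\le0$ with bounded multipliers are covered by the exact penalty $\max\{f_0,f_0+Mc_1,f_0+Mc_2,\dots\}$. The functions $h$ and $g$ are known to the method. One oracle call at $y$ returns all the values $f_i(y)$ and gradients $\nabla f_i(y)$.

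Let $q=\mu/L$, and let $R$ bound the initial distance to $x^\star$. For $m=1$, Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor [1] showed that the term $g$ costs nothing: their method Prox-ITEM attains the minimax distance bound of smooth minimization. After $N$ calls, the squared distance is of order $(1-\sqrt q)^{2N}R^2$. When $\mu=0$, the minimax objective error for $m=1$ is $(1+o(1))LR^2/N^2$ [4, 7].

For $m\ge2$, the best bounds known to us are of order $(1-\sqrt q)^NR^2$ and equal to $(2+o(1))LR^2/N^2$, respectively [10, 11]. We ask whether this loss is caused by the composition.

We show that it is not, unless the number of components is exponential in the number of calls. Our first method, FC-TMM (Algorithm 1), satisfies

$$\|\hat x^N-x^\star\|^2\le(2m)^{O(\log(2/q))}\,(1-\sqrt q)^{2N}\,\|x^0-x^\star\|^2 .$$

Our second method, FC-OGM (Algorithm 2 in Section 3.2), handles small $q$, including $q=0$. In the latter case it reaches objective error $(1+o(1))LR^2/N^2$ whenever $\log m=o(N)$. Neither the linear rate nor the leading constant can be improved, even for $m=1$. Neither bound depends on the size of the gradients of the $f_i$.

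The obstacle is that the optimal smooth methods compare consecutive gradients of one function. In (1.1), the relevant function $\langle\lambda,f\rangle$ changes with the multiplier $\lambda$. Both of our methods charge these changes to an entropy, whose total range is $\log m$.

To state the first method, let $\mu>0$ and set

$$r=\sqrt q,\qquad\rho=1-r,\qquad\kappa=1/q,\qquad P=L-\mu,\qquad\nu=\mu/(1+r).$$

Let $Q_y(x)\in\mathbb R^m$ have the coordinates $f_i(y)+\langle\nabla f_i(y),x-y\rangle+\frac\mu2\|x-y\|^2$. Let $p(y)$ and $\underline F(y)$ be the minimizer and the minimum of $h\circ Q_y+g$, and define

$$\mathcal C(y)=\Big\{\lambda\in\Lambda\ \Big|\ \langle\lambda,Q_y(x)\rangle-\psi(\lambda)+g(x)+\tfrac P2\|x-y\|^2\ge\underline F(y)\text{ for all }x\Big\}.$$

One call at $y$ determines all these objects. We write $\mathrm{KL}$ for relative entropy.

---

**Algorithm 1: FC-TMM**

**Input:** $x^0\in\mathcal H$, and the constants $c_0,C_0>0$ of Lemma 3.4.

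**Initialization:** $x=x^0$ and $\bar\lambda=(1/m,\dots,1/m)$. Query $x$.

**Phase starting at $x$:** Replace $\bar\lambda$ by the minimizer of $\mathrm{KL}(\cdot\,|\,\bar\lambda)$ over $\mathcal C(x)$. Set

$$\Lambda^\circ=\{\lambda\in\Lambda\mid\mathrm{KL}(\lambda\,|\,\bar\lambda)\le c_0\},\qquad\hat R=6\kappa\|p(x)-x\|,\qquad T=C_0L\hat R^2 .$$

If $\hat R=0$, return $x$. Otherwise set $\lambda^0=\bar\lambda$ and $y^j=w^j=z^j=x$ for $j\in\{-1,0\}$.

**For** $k=0,1,2,\dots$

1. Define
$$M_k(z)=(1-\rho^2)Q_{y^k}(z)+r\rho^2\,(Q_{y^k}-Q_{y^{k-1}})\Big(\frac{z+w^k-\rho w^{k-1}}{1+r}\Big).$$
2. Let $(z^{k+1},\lambda^{k+1})$ be a saddle point on $\mathcal H\times\Lambda^\circ$ of
$$\begin{aligned}&\langle\lambda,M_k(z)\rangle+(1-\rho^2)\big(g(z)-\psi(\lambda)\big)-T\rho^{2k+2}\,\mathrm{KL}(\lambda\,|\,\lambda^k)\\&\qquad+\tfrac{\nu\rho}2\big((2+2\rho)\|z-z^k\|^2-\rho^2\|z-z^{k-1}\|^2\big).\end{aligned}\tag{1.2}$$
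3. Set $w^{k+1}=\rho^2w^k+(1-\rho^2)z^{k+1}$ and $y^{k+1}=(w^{k+1}+rz^{k+1})/(1+r)$.
4. Query $y^{k+1}$. If $\mathcal C(y^{k+1})\cap\Lambda^\circ=\emptyset$, start a new phase at $x=y^{k+1}$.

**Output** after $N$ calls: the point $\hat x^N$ that would be queried next.

---

### 1.1 Related work

For smooth minimization, performance estimation [19] led to the optimized gradient method (OGM) [5] and the information-theoretic exact method (ITEM) [2]. Matching lower bounds are proved in [3, 4], and further criteria are treated in [22]. The triple momentum method (TMM) [6] has the asymptotic rate of ITEM. Extensions to an additive term $g$ include OptISTA [7], the reductions of [8], the method of [9], and Prox-ITEM and Prox-TMM [1]. All of these involve a single smooth function.

Acceleration for the maximum of smooth functions is due to Nesterov; see [10, Section 2.3]. The term "fully composite" comes from Doikov and Nesterov [11]. Other methods with the optimal order of complexity for composite and constrained problems appear in [13, 14]. These works do not attain the rates of OGM or TMM.

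Several of our ingredients have earlier sources. FC-TMM reorganizes Prox-TMM [1] so that the nonsmooth part is compared only with the solution. Extrapolated linearizations are familiar from primal-dual methods [20]. The restart rule uses entropic projections as in [16] and in totally corrective boosting [17].

FC-OGM combines estimate functions [10], entropy smoothing [12], and the null steps of bundle methods. Its inner iteration places the proximal step as Prox-ITEM does, and its potential contains the Lyapunov function of [9]. Stability of softmax weights on small balls is used for a different purpose in [15]. Our lower bound is a resisting-oracle argument [18], with the bound of [3] as its last stage.

### 1.2 Organization

Section 1.3 recalls the facts we use, and Section 2 states the three theorems. Section 3 analyzes one phase of FC-TMM and one block of FC-OGM. The theorems are proved in Sections 4–6, and Section 7 discusses what remains open.

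### 1.3 Notation and preliminaries

We fix $\bar q<1$ and assume $q\le\bar q$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\bar q$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. The function $h$ is convex and nondecreasing, and $h(u+t)=h(u)+t$ for scalar $t$.

Set $\mathcal L(x,\lambda)=\langle\lambda,f(x)\rangle-\psi(\lambda)+g(x)$. If $\mu>0$, the minimax theorem gives a saddle point of $\mathcal L$ on $\mathcal H\times\Lambda'$ for each nonempty compact convex $\Lambda'\subseteq\Lambda$. For $\Lambda'=\Lambda$, we fix one and denote it by $(x^\star,\lambda^\star)$. The function (1.2) is strongly convex in $z$, so it also has a saddle point.

The functions $f_i-\frac\mu2\|\cdot\|^2$ are convex and $P$-smooth. Hence

$$Q_y(x)\le f(x)\le Q_y(x)+\tfrac P2\|x-y\|^2 .\tag{1.3}$$

The difference $Q_y-Q_{y'}$ is affine, and

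$$-\tfrac P2\|x-y\|^2\le(Q_y-Q_{y'})(x)\le\tfrac P2\|x-y'\|^2,\qquad\|\nabla(Q_y-Q_{y'})_i\|\le P\|y-y'\|.\tag{1.4}$$

A nonnegative quadratic $J$ with Hessian $P\cdot\mathrm{Id}$ satisfies $\|\nabla J\|^2\le2PJ$.

The entropy $\mathrm{Ent}:\Delta_m\to[0,\log m]$ is $1$-strongly concave for $\|\cdot\|_1$. Let $\mathrm{Hel}(\lambda,\lambda')=\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$. Its square root is a metric, and $\mathrm{Hel}\le\mathrm{KL}$.

We also use the three-point inequality. Let $\theta$ be concave, and let $\lambda^+$ maximize $\theta-\mathrm{KL}(\cdot\,|\,\bar\lambda)$ over a convex subset of $\Delta_m$. Then each $\lambda$ in that set with $\mathrm{KL}(\lambda\,|\,\bar\lambda)<\infty$ satisfies

$$\theta(\lambda)-\theta(\lambda^+)\le\mathrm{KL}(\lambda\,|\,\bar\lambda)-\mathrm{KL}(\lambda\,|\,\lambda^+)-\mathrm{KL}(\lambda^+|\,\bar\lambda).\tag{1.5}$$

This follows from the one-sided derivative at $\lambda^+$ toward $\lambda$, and it remains valid on the boundary of the simplex.

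**Proposition 1.2 (Known lower bounds).** *Consider a deterministic method that makes $N$ value-and-gradient calls to one function on $\mathbb R^d$, with $d$ sufficiently large. There is an $L$-smooth, $\mu$-strongly convex function with $\|x^0-x^\star\|\le R$ for which the following holds.*

1. *([3, Corollary 4], [2, Section 2.3].) If $\mu>0$, the squared distance from the output to $x^\star$ is at least $R^2/(1+qB_N)$, where*
$$B_0=0,\qquad\sqrt{B_{k+1}}=\frac{\sqrt{1+B_k}+\sqrt{1+qB_k}}{1-q}.$$
2. *([4].) If $\mu=0$, the objective error is at least $LR^2/(2\theta_N^2)$, where the final OGM coefficient $\theta_N$ satisfies $\sqrt2\,\theta_N=N+O(\log(N+2))$.*

Both bounds carry over to infinite dimension by adding $\frac\mu2\|\cdot\|^2$ on the orthogonal complement. The recursion gives $qB_{k+1}\le(1+qB_k)/\rho^2$, and therefore

$$\frac1{1+qB_N}\ge(1-\rho^2)\rho^{2N}\ge r\rho^{2N}.\tag{1.6}$$

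## 2 Main results

Our first result gives the triple momentum rate for any number of components.

**Theorem 2.1.** *Under Assumption 1.1 with $\mu>0$, there is a constant $C$ such that FC-TMM satisfies, for all $N\ge0$,*

$$\|\hat x^N-x^\star\|^2\le(2m)^{C\log(2\kappa)}\,(1-\sqrt q)^{2N}\,\|x^0-x^\star\|^2 .$$

The proof is in Section 4.

For the remaining results, we consider all deterministic methods that know $\mu,L,h,g,x^0$, and a bound $R\ge\|x^0-x^\star\|$. The error of an output $x$ is

$$\frac{\|x-x^\star\|^2}{R^2}\quad\text{if }\mu>0,\qquad\qquad\frac{F(x)-F(x^\star)}{LR^2}\quad\text{if }\mu=0 .$$

Let $\mathcal R_N(m)$ be the minimax error after $N$ calls over problems with $m$ components, with $\mathcal H$ infinite-dimensional. The upper bounds below hold in every dimension. Define

$$\mathcal N(\varepsilon,m)=\min\{N\mid\mathcal R_N(m)\le\varepsilon\}.$$

Both quantities are nondecreasing in $m$, since components of weight zero can be added. For $\mu>0$, Proposition 1.2 and [1] give $\mathcal R_N(1)=1/(1+qB_N)$.

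**Theorem 2.2.** *There is a constant $C$ such that, for all $q\in[0,\bar q]$, $\eta\in(0,1)$, $\varepsilon\in(0,1/4]$, and $m\ge1$,*

$$\mathcal N(\varepsilon,1)\le\mathcal N(\varepsilon,m)\le(1+\eta)\,\mathcal N(\varepsilon,1)+C\eta^{-11}\log(2m).$$

*In particular, if $\mu=0$ and $\log m_N=o(N)$, then $N^2\mathcal R_N(m_N)\to1$.*

The proof is in Section 5.

**Theorem 2.3.** *Let $\mu>0$. There is $c>0$, depending only on $q$, such that for all $N\ge0$ and $m\ge1$,*

$$\mathcal R_N(m)\ge c\,\exp\big(c\min\{\log m,N\}\big)\,(1-\sqrt q)^{2N}.$$

*This holds already for $h=\max$ and $g=0$.*

The proof is in Section 6.

**Remark 2.4.** Fix $q>0$.

1. By Theorems 2.1 and 2.3, $\mathcal R_N(m_N)^{1/N}\to(1-\sqrt q)^2$ if and only if $\log m_N=o(N)$.
2. For $N\ge\log m$, the ratio $\mathcal R_N(m)/\mathcal R_N(1)$ lies between two positive powers of $m$, up to constant factors.
3. For small $\eta$, the additive term in Theorem 2.2 cannot be $o(\log m)$. Indeed, take $N=\lfloor\log m\rfloor$ and $\varepsilon$ just below the bound of Theorem 2.3. Then $\mathcal N(\varepsilon,m)>N$, whereas $\mathcal N(\varepsilon,1)\le(1-c')N+O_q(1)$ for some $c'>0$.

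## 3 Auxiliary estimates for the convergence analyses

### 3.1 Lyapunov analysis for FC-TMM

Here $\mu>0$. We begin with the estimate that pays for a change of multiplier.

**Lemma 3.1 (Change of weights).** *Let $\lambda,\lambda'\in\Delta_m$, $u,u'\in\mathbb R^m_+$, $v\in\mathbb R^m$, and $E\ge0$. Suppose that $|v_i-u_i|\le\sqrt{Eu_i}$ and $v_i\le u_i'+E$ for all $i$. Then*

$$\langle\lambda'-\lambda,v\rangle\le\rho\langle\lambda,u\rangle+\langle\lambda',u'\rangle+36\rho^{-2}E\,\mathrm{Hel}(\lambda,\lambda').$$

*Proof.* Let $t_i=(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2$. If $\lambda_i'\le(1+\rho/2)\lambda_i$, then $|\lambda'_i-\lambda_i|\le\sqrt{5\lambda_it_i}$. Hence

$$(\lambda_i'-\lambda_i)v_i\le\tfrac\rho2\lambda_iu_i+\sqrt{5\lambda_it_iEu_i}\le\rho\lambda_iu_i+\tfrac5{2\rho}Et_i .$$

Otherwise $t_i\ge\lambda_i'\big(1-(1+\rho/2)^{-1/2}\big)^2\ge\lambda_i'\rho^2/36$, and $(\lambda_i'-\lambda_i)v_i\le\lambda_i'(u_i'+E)$. Summing over $i$ proves the claim. ∎

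**Definition 3.2 (Lyapunov function).** Fix a phase, and let $(x^\circ,\lambda^\circ)$ be a saddle point of $\mathcal L$ on $\mathcal H\times\Lambda^\circ$. The iteration commutes with translations, so we take $x^\circ=0$. Define the points

$$d^k=z^k-\rho z^{k-1},\qquad a^k=\frac{w^k-\rho w^{k-1}}{1+r},\qquad b^k=-\frac{r\,d^k}{\rho(1+r)},$$

and the $\mathbb R^m$-valued quantities

$$\ell_k=Q_{y^k}-Q_0,\qquad J_k(x)=\tfrac P2\|x\|^2-\ell_k(x),\qquad u^k=rJ_{k-1}(b^k).$$

By (1.4), $\ell_k$ is affine and $J_k\ge0$. Finally, set $K_k=\mathrm{KL}(\lambda^\circ|\,\lambda^k)$ and

$$\chi_k=\|z^k\|^2+\rho\langle z^k,d^k\rangle+\tfrac12\|d^k\|^2,$$

$$\mathcal V_k=\langle\lambda^\circ,\ell_{k-1}(w^k)\rangle-r\langle\lambda^k,\ell_{k-1}(a^k)\rangle+\rho\langle\lambda^k,u^k\rangle+\nu\chi_k .$$

**Lemma 3.3 (Lyapunov inequalities).** *There is a constant $C_1\ge1$ such that $\mathcal V_0\le C_1L\|z^0\|^2$ and the following holds for each $k\ge0$. With $T_k=T\rho^{2k+2}$ and $S=\max_{k-1\le j\le k+1}\max\{\|z^j\|,\|w^j\|\}$,*

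$$\mathcal V_{k+1}+T_kK_{k+1}\le\rho^2\mathcal V_k+T_kK_k+(C_1\mu S^2-T_k)\,\mathrm{Hel}(\lambda^k,\lambda^{k+1}),\tag{3.1}$$

$$\mathcal V_{k+1}\ge\tfrac\mu4\|z^{k+1}\|^2-C_1\mu S^2\,\mathrm{Hel}(\lambda^\circ,\lambda^{k+1}).\tag{3.2}$$

*Proof.* The bound on $\mathcal V_0$ follows from (1.4), because all the points involved have norm $O(\|z^0\|)$. Below, we repeatedly use $Pr^2=\nu\rho(1+r)^2\le\mu$.

*Step 1: optimality conditions.* Put $\hat M_k=M_k-(1-\rho^2)Q_0$, so that

$$\hat M_k(z)=(1-\rho^2)\ell_k(z)+r\rho^2(\ell_k-\ell_{k-1})\big(a^k+\tfrac z{1+r}\big).$$

Let $\Pi(z)$ be the second line of (1.2) plus $(1-\rho^2)\frac\mu2\|z\|^2$. Since $(1-\rho^2)(1+r)+\rho(2+2\rho-\rho^2)=2+\rho$,

$$\nabla\Pi(z^{k+1})=\nu\big((2+\rho)d^{k+1}-\rho^2d^k\big).$$

The function (1.2) minus $\Pi$ is convex in $z$. Test the optimality of $z^{k+1}$ at $z=0$, apply (1.5) to $\lambda^{k+1}$ with $\lambda=\lambda^\circ$, and add the two inequalities. This gives

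$$\begin{aligned}&\langle\lambda^\circ,\hat M_k(z^{k+1})\rangle-\langle\lambda^{k+1},\hat M_k(0)\rangle+\langle\nabla\Pi(z^{k+1}),z^{k+1}\rangle+(1-\rho^2)G\\&\qquad\le T_k\big(K_k-K_{k+1}-\mathrm{KL}(\lambda^{k+1}|\,\lambda^k)\big),\end{aligned}\tag{3.3}$$

where

$$G=\langle\lambda^\circ,Q_0(z^{k+1})\rangle-\tfrac\mu2\|z^{k+1}\|^2-\psi(\lambda^\circ)+g(z^{k+1})-\mathcal L(0,\lambda^{k+1}).$$

Each $K_k$ is finite, by $K_0\le c_0$ and (1.5). Since $-\nabla\langle\lambda^\circ,f\rangle(0)\in\partial g(0)$, we have $G\ge\mathcal L(0,\lambda^\circ)-\mathcal L(0,\lambda^{k+1})\ge0$.

*Step 2: three identities.* Define $\zeta^k(z)=\rho^{-1}\big(w^k-ra^k-\frac r{1+r}z\big)$. The updates of $w$ and $y$ give, also for $k=0$,

$$\zeta^k(z)-y^{k-1}=\frac{r\,(\rho z^k+d^k-z)}{\rho(1+r)}.\tag{3.4}$$

Since the $\ell_j$ are affine, (1.4) and (3.4) yield

$$\ell_k(w^{k+1})-\rho^2\ell_{k-1}(w^k)-\hat M_k(z^{k+1})=\rho^3(\ell_k-\ell_{k-1})(\zeta^k(z^{k+1}))\le\tfrac{\nu\rho^2}2\|d^{k+1}-d^k\|^2 .\tag{3.5}$$

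Next, $a^{k+1}=\rho^2a^k+\frac{1-\rho^2}{1+r}d^{k+1}$, and therefore

$$\begin{aligned}\hat M_k(0)-r\ell_k(a^{k+1})+r\rho^2\ell_{k-1}(a^k)&=\rho(1-\rho^2)\ell_k(b^{k+1})\\&=\tfrac{\nu(1-\rho^2)}2\|d^{k+1}\|^2-\rho(1+\rho)u^{k+1}.\end{aligned}\tag{3.6}$$

Finally, substituting $\rho z^k=z^{k+1}-d^{k+1}$ gives

$$\langle(2+\rho)d^{k+1}-\rho^2d^k,z^{k+1}\rangle=\chi_{k+1}-\rho^2\chi_k+\tfrac{\rho^2}2\|d^{k+1}-d^k\|^2+\tfrac{1-\rho^2}2\|d^{k+1}\|^2 .\tag{3.7}$$

Let $v^k=rJ_{k-1}(a^k)-\frac{rP}2\|a^k-b^k\|^2$. It differs from $-r\ell_{k-1}(a^k)$ by a scalar. When (3.5)–(3.7) are inserted into (3.3), the squares cancel, leaving

$$\begin{aligned}\mathcal V_{k+1}-\rho^2\mathcal V_k\le{}&T_k\big(K_k-K_{k+1}-\mathrm{KL}(\lambda^{k+1}|\,\lambda^k)\big)\\&+\rho^2\big[\langle\lambda^{k+1}-\lambda^k,v^k\rangle-\rho\langle\lambda^k,u^k\rangle-\langle\lambda^{k+1},u^{k+1}\rangle\big].\end{aligned}\tag{3.8}$$

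*Step 3: proof of (3.1).* For $j\in\{k,k+1\}$, the vectors $a^j$, $b^j$, $w^j-y^{j-1}$, and $y^j-y^{j-1}$ have norm $O(rS)$. Also, $\|y^{j-1}\|\le S$. Each coordinate of $J_{j-1}$ is a nonnegative quadratic with Hessian $P\cdot\mathrm{Id}$. Thus

$$|v_i^j-u_i^j|=r|\langle\nabla J_{j-1,i}(b^j),a^j-b^j\rangle|\le\sqrt{2rPu_i^j}\,\|a^j-b^j\|\le\sqrt{O(\mu S^2)\,u^j_i}.\tag{3.9}$$

By (1.4), including its consequence $(\ell_k-\ell_{k-1})(y^{k-1})\le0$,

$$\begin{aligned}v^k-u^{k+1}&\le\tfrac{rP}2\|a^k\|^2+r\big(\ell_k(b^{k+1})-\ell_k(a^k)\big)+r(\ell_k-\ell_{k-1})(a^k)\\&\le rP\big(\tfrac12\|a^k\|^2+\|y^k\|\,\|b^{k+1}-a^k\|+\|y^k-y^{k-1}\|\,\|a^k-y^{k-1}\|\big)\\&=O(\mu S^2).\end{aligned}$$

Lemma 3.1 now bounds the bracket in (3.8) by $O(\mu S^2)\,\mathrm{Hel}(\lambda^k,\lambda^{k+1})$. Since $\mathrm{Hel}\le\mathrm{KL}$, this proves (3.1).

*Step 4: proof of (3.2).* Let $j=k+1$ and

$$u'=\ell_{j-1}(w^j)-r\ell_{j-1}(a^j)+\tfrac\nu2\|d^j+\rho z^j\|^2 .$$

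The first two terms sum to $\rho\,\ell_{j-1}(\zeta^j(0))$, so $u'\ge0$ by (1.4) and (3.4). Moreover,

$$v^j-u'\le\tfrac{rP}2\|a^j\|^2-\ell_{j-1}(w^j)\le\tfrac{rP}2\|a^j\|^2+\tfrac P2\|w^j-y^{j-1}\|^2=O(\mu S^2).$$

Since $\chi_j=\frac12\|d^j+\rho z^j\|^2+(1-\frac{\rho^2}2)\|z^j\|^2$, we can write

$$\mathcal V_j=\nu(1-\tfrac{\rho^2}2)\|z^j\|^2-\big[\langle\lambda^\circ-\lambda^j,v^j\rangle-\rho\langle\lambda^j,u^j\rangle-\langle\lambda^\circ,u'\rangle\big].$$

Lemma 3.1, (3.9), and $\nu\ge\mu/2$ give (3.2). ∎

**Lemma 3.4 (One phase).** *The constants $c_0$ and $C_0$ can be chosen so that the following holds. If a phase starts at a point $x$ with $\|x-x^\circ\|\le\hat R$, then all its iterates satisfy*

$$\|y^k-x^\circ\|=O(\sqrt\kappa\,\rho^k\hat R).$$

*Proof.* Set

$$C_2=\frac{5C_1}{(1-\sqrt{\bar q})^4},\qquad c_0=\frac1{128C_2},\qquad C_0=16C_1C_2,\qquad Z_k=4\sqrt{C_1\kappa}\,\rho^k\hat R .$$

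Then $T_k=C_2\mu Z_{k+1}^2$. With $x^\circ=0$, we prove by induction that

$$\|z^k\|\le Z_k,\qquad\rho^{-2k}\mathcal V_k+TK_k\le C_1L\hat R^2+Tc_0 .\tag{3.10}$$

This holds for $k=0$. Assume it holds up to index $k$. Since $2\rho+1-\rho^2\le2$, the update of $w$ gives $\|w^j\|\le2Z_j$ for $j\le k$. Hence

$$S^2\le4\rho^{-4}Z_{k+1}^2+\|z^{k+1}\|^2 .$$

Any two points of $\Lambda^\circ$ satisfy $\mathrm{Hel}\le4c_0$. Combining (3.1), (3.2), and (3.10), we obtain

$$\tfrac14\|z^{k+1}\|^2\le\big(\tfrac1{16}+\tfrac1{128}\big)Z_{k+1}^2+8c_0C_1S^2\le\tfrac{17}{128}Z_{k+1}^2+\tfrac1{16}\|z^{k+1}\|^2 .$$

Thus $\|z^{k+1}\|\le Z_{k+1}$. It follows that $C_1\mu S^2\le T_k$, and (3.1) gives the second part of (3.10) at index $k+1$.

The lemma follows because $y^k$ is a convex combination of $w^k$ and $z^k$. ∎

A phase therefore solves the problem restricted to $\Lambda^\circ$ at the rate $\rho$. The next lemma shows that this is also progress on (1.1) until the restart test fires.

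**Lemma 3.5.** *The set $\mathcal C(y)$ is compact and convex, and it contains $\lambda^\star$. Let $\Lambda'\subseteq\Lambda$ be a compact convex set that meets $\mathcal C(y)$, and let $x'$ minimize $F'=\max_{\lambda\in\Lambda'}\mathcal L(\cdot,\lambda)$. Then*

$$\tfrac1{4\kappa}\|p(y)-y\|\le\|y-x'\|\le6\kappa\|p(y)-y\| .$$

*Proof.* The set is defined by inequalities that are continuous and concave in $\lambda$. It contains $\lambda^\star$ by (1.3) and $\mathcal L(\cdot,\lambda^\star)\ge F(x^\star)\ge\underline F(y)$.

Write $p=p(y)$ and $t=\|p-x'\|$. Using (1.3) and a point of $\Lambda'\cap\mathcal C(y)$, we get

$$F'\ge\underline F(y)-\tfrac L2\|\cdot-y\|^2,\qquad F'(p)\le\underline F(y)+\tfrac L2\|p-y\|^2 .\tag{3.11}$$

At $\tilde x=p+\frac q4(x'-p)$, strong convexity gives $F'(\tilde x)\le F'(p)-\mu qt^2/8$. On the other hand, (3.11) gives $F'(\tilde x)\ge\underline F(y)-L\|p-y\|^2-\mu qt^2/16$. Hence $t^2\le24\kappa^2\|p-y\|^2$, which proves the upper bound.

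For the lower bound, put $s=\|y-x'\|$, and let $(x',\lambda')$ be a saddle point on $\mathcal H\times\Lambda'$. Write $Q_y=Q_{x'}+(Q_y-Q_{x'})$. Then (1.4) and the optimality of $x'$ give

$$\underline F(y)\ge\langle\lambda',Q_y(p)\rangle-\psi(\lambda')+g(p)\ge F'(x')+\tfrac\mu2t^2-\tfrac L2s^2-Lst .$$

Together with (3.11) at $x'$, this yields $t^2\le2\kappa s^2+2\kappa st$. Thus $t\le3\kappa s$ and $\|p-y\|\le4\kappa s$. ∎

### 3.2 Estimate-function analysis for FC-OGM

Here $\mu\ge0$. After translation and division of $F$ by $L-\mu$, we assume $x^0=0$ and $L-\mu=1$. Then $\mu=q/(1-q)$, and each $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth.

The inner iteration is a proximal variant of OGM. Given $\sigma>0$ and $A_0>0$, define $a_k=A_k-A_{k-1}>0$ by

$$a_1^2=\sigma A_1,\qquad a_k^2=\sigma(A_k+A_{k-1})\quad(k\ge2).\tag{3.12}$$

The $a_k$ increase, $a_k^2\le2\sigma A_k$, and

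$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\sqrt{\sigma/2}\qquad(k\ge2).\tag{3.13}$$

Let $\bar e$ be convex and $1$-smooth, and let $\Gamma$ be proper, convex, and lower semicontinuous. Starting from $x_0,z_0$, and writing $\tau_k$ for the affine tangent of $\bar e$ at $y_k$, iterate

$$\begin{aligned}y_k&=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k,\\z_k&=\operatorname*{argmin}_z\Big(\tau_k(z)+\Gamma(z)+\tfrac\sigma{2a_k}\|z-z_{k-1}\|^2\Big),\\x_k&=y_k+\tfrac\sigma{a_k}(z_k-z_{k-1}).\end{aligned}\tag{3.14}$$

**Lemma 3.6.** *For $k\ge1$, we have $A_kx_k=A_0x_0+(A_k-A_0)\bar z_k$, where $\bar z_k$ is a convex combination of $z_1,\dots,z_k$. Moreover, for all $u$,*

$$A_k\bar e(x_k)-A_0\bar e(x_0)+(A_k-A_0)\Gamma(\bar z_k)\le\sum_{j=1}^ka_j(\tau_j+\Gamma)(u)+\tfrac\sigma2\|u-z_0\|^2 .$$

*Proof.* Let $\beta_k=\sigma A_k/a_k$ and $\alpha_k=a_k-\beta_k$. Then $\alpha_1=0$, $\alpha_k=\sigma A_{k-1}/a_k$ for $k\ge2$, and

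$$A_kx_k=A_{k-1}x_{k-1}+\alpha_kz_{k-1}+\beta_kz_k .$$

This proves the first claim.

Optimality of $z_k$ gives $s_k=y_k-x_k-\nabla\tau_k\in\partial\Gamma(z_k)$. Put $U_0=\bar e(x_0)$ and $U_k=\tau_k(x_k)+\frac12\|x_k-y_k\|^2\ge\bar e(x_k)$.

For $k\ge2$, the quadratic $\tau_{k-1}+\frac12\|\cdot-y_{k-1}\|^2-\tau_k$ is nonnegative. Its gradient at $x_{k-1}$ is $-p_k$, where $p_k=\nabla\tau_k+s_{k-1}\in\partial(\tau_k+\Gamma)(z_{k-1})$. Hence $U_{k-1}\ge\tau_k(x_{k-1})+\frac12\|p_k\|^2$, and

$$\begin{aligned}&A_kU_k-A_{k-1}U_{k-1}+\alpha_k\Gamma(z_{k-1})+\beta_k\Gamma(z_k)\\&\quad\le a_k(\tau_k+\Gamma)(z_k)+\alpha_k\langle p_k,z_{k-1}-z_k\rangle-\tfrac{A_{k-1}}2\|p_k\|^2+\tfrac{\beta_k^2}{2A_k}\|z_k-z_{k-1}\|^2\\&\quad\le a_k(\tau_k+\Gamma)(z_k)+\tfrac\sigma2\|z_k-z_{k-1}\|^2\\&\quad\le a_k(\tau_k+\Gamma)(u)+\tfrac\sigma2\big(\|u-z_{k-1}\|^2-\|u-z_k\|^2\big).\end{aligned}$$

The second inequality uses $\alpha_k^2/A_{k-1}+\beta_k^2/A_k=\sigma$. For $k=1$, the same chain holds without the terms in $\alpha_1$ and $p_1$, since $U_0\ge\tau_1(x_0)$ and $\beta_1^2=\sigma A_1$. Summation and Jensen's inequality finish the proof. ∎

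**Definition 3.7 (Estimate function).** Fix $T>0$. A *state* is a triple $(A,x,c)$, where $A>0$, $x\in\operatorname{dom}g$, and $c$ is a continuous convex function with $c\le A\,h\circ\varphi$. For a state, define

$$\Phi(A,x)=\max_{\lambda\in\Lambda}\Big(A\big(\langle\lambda,\varphi(x)\rangle-\psi(\lambda)+g(x)\big)+T\,\mathrm{Ent}(\lambda)\Big),\tag{3.15}$$

$$W(u)=\tfrac12\|u\|^2+c(u)+Ag(u)+\mu A\langle u,u-x\rangle-\Phi(A,x).$$

The function $W$ is strongly convex with modulus $\sigma=1+2\mu A$. We denote its minimizer by $z$ and call $s=W(z)$ the *surplus*.

Evaluate $W$ at $x^\star$ and use $c\le A\,h\circ\varphi$ and $\mathrm{Ent}\ge0$. This shows that every state satisfies

$$A\Big(F(x)-F(x^\star)-\tfrac\mu2\|x-x^\star\|^2\Big)+\tfrac\sigma2\|z-x^\star\|^2+s\le\tfrac12R^2 .\tag{3.16}$$

The first term is nonnegative, so $s\le R^2/2$.

The method below makes $A$ grow at the speed of OGM while losing little surplus. In each block, one query ahead of the iterates supplies an affine model of every component. The inner iteration then runs on a fixed average of the residuals.

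---

**Algorithm 2: FC-OGM**

**Input:** integers $n\ge3$ and $J\ge1$, and numbers $T,D>0$.

**Initialization:** Query $0$, and let $\ell$ be the vector of tangents of the $\varphi_i$ there. Set $A=1$, $c=h\circ\ell$, and $x=\operatorname{argmin}(c+g+\frac{1+\mu}2\|\cdot\|^2)$.

**Repeat** the following block until $J$ full blocks have been completed.

1. Query $x$, and let $\bar\lambda$ attain the maximum in (3.15). Compute $A_1,\dots,A_n$ from (3.12) with $A_0=A$. Set $a=A_{n-1}-A$ and $\mathcal B=\{u\mid\sigma\|u-z\|^2\le D\}$.
2. Query $\bar y=(Ax+(A_n-A)z)/A_n$, and let $\ell$ be the vector of tangents of the $\varphi_i$ at $\bar y$. Set $e=\varphi-\ell$ and $I=\{i\mid Ae_i(x)\le n^2D\}$.
3. Run $n-1$ steps of (3.14) from $(x_0,z_0)=(x,z)$, with $\bar e=\sum_{i\in I}\bar\lambda_ie_i$. Take $\Gamma=+\infty$ outside $\mathcal B$, and for $u\in\mathcal B$ take
$$\Gamma(u)=\max_{\lambda\in\Lambda}\Big(\langle\lambda,\ell(u)\rangle-\psi(\lambda)-\tfrac T{4a}\|\lambda-\bar\lambda\|_1^2\Big)+g(u)+\tfrac\mu2\|u\|^2 .$$
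4. Let $\tau_{k,i}$ be the tangent of $e_i$ at $y_k$, and let $b_i=\max\{0,\sum_{k=1}^{n-1}a_k\tau_{k,i}\}$. Form the candidate
$$(A^+,x^+,c^+)=\big(A_{n-1},\ x_{n-1},\ c+a\,h\circ(\ell+b/a)\big).$$
Query $x^+$ to obtain the corresponding function $W^+$.
5. If the minimizer of $W^+$ lies in $\mathcal B$, adopt the candidate (*full block*). Otherwise, choose $t\in[0,1]$ to maximize $\min_{\operatorname{dom}g}((1-t)W+tW^+)$, and replace $(A,Ax,c)$ by $(1-t)(A,Ax,c)+t(A^+,A^+x^+,c^+)$ (*partial block*).

**Output:** $x$ if $\mu=0$, and $z$ if $\mu>0$.

---

Each block uses $n+2$ calls. The candidate is a state, since $b$ is convex and $\ell+b/a\le\varphi$. The combination in step 5 is then also a state.

The initial state has $z=x$. Since $\varphi(x)\le\ell(x)+\frac12\|x\|^2$, its surplus satisfies

$$s\ge-T\log m.\tag{3.17}$$

**Lemma 3.8 (One block).** *Let $E=n^6D^2/T$.*

1. *A full block decreases the surplus by at most $E$ and increases $\sqrt A$ by at least $(n-2)\sqrt{\sigma/2}$.*
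2. *A partial block increases the surplus by at least $D/8-E$ and does not decrease $A$.*

*Proof.* The statements about $A$ follow from (3.13). Put $\Theta=n^2D$, $a'=A_n-A$, and $\bar z=\bar z_{n-1}\in\mathcal B$.

*Step 1: the residuals are small.* We have $0\le e_i\le\frac12\|\cdot-\bar y\|^2$ and $a'^2\le2n^2\sigma A_n$. Hence

$$A_n\,e_i\Big(\frac{Ax+a'\zeta}{A_n}\Big)\le\Theta\qquad\text{for all }\zeta\in\mathcal B.\tag{3.18}$$

Let $\epsilon_i=A^+e_i(x^+)-Ae_i(x)$. Convexity and (3.18) with $\zeta=\bar z$ give

$$\epsilon_i\le\tfrac a{a'}\big(\Theta-Ae_i(x)\big).$$

Thus $|\epsilon_i|\le\Theta$ for $i\in I$, and $\epsilon_i\le0$ for $i\notin I$. Let $\tilde\epsilon$ equal $\epsilon$ on $I$ and zero elsewhere. Then

$$\epsilon\le\tilde\epsilon,\qquad\|\tilde\epsilon\|_\infty\le\Theta,\qquad\langle\bar\lambda,\tilde\epsilon\rangle=A^+\bar e(x^+)-A\bar e(x).$$

Now let $u\in\mathcal B$ and $k\le n-1$. All the $z_j$ lie in $\mathcal B$, so $A_ky_k+(A_n-A_k)u=Ax+a'\zeta$ for some $\zeta\in\mathcal B$. Since $\tau_{k,i}$ is affine and below $e_i$, (3.18) gives

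$$A_k\tau_{k,i}(y_k)+(A_n-A_k)\tau_{k,i}(u)\le\Theta .$$

Here $\tau_{k,i}(y_k)\ge0$ and $a_k\le A_n-A_k$. Therefore $a_k\tau_{k,i}(u)\le\Theta$, and

$$0\le b_i(u)\le(n-1)\Theta\qquad(u\in\mathcal B).\tag{3.19}$$

*Step 2: a lower bound for $W^+$ on $\mathcal B$.* We have

$$A^+\varphi(x^+)=A\varphi(x)+a\ell(\bar z)+\epsilon,\qquad A^+g(x^+)\le Ag(x)+ag(\bar z).$$

The maximand in (3.15) is $T$-strongly concave. With $\Delta\Phi=\Phi(A^+,x^+)-\Phi(A,x)$, it follows that

$$\begin{aligned}\Delta\Phi&\le ag(\bar z)+\max_{\lambda\in\Lambda}\Big(\langle\lambda,a\ell(\bar z)+\tilde\epsilon\rangle-a\psi(\lambda)-\tfrac T2\|\lambda-\bar\lambda\|_1^2\Big)\\&\le\langle\bar\lambda,\tilde\epsilon\rangle+a\Gamma(\bar z)-\tfrac{\mu a}2\|\bar z\|^2+\Theta^2/T .\end{aligned}$$

The second line uses $|\langle\lambda-\bar\lambda,v\rangle|\le\frac T4\|\lambda-\bar\lambda\|_1^2+\|v\|_\infty^2/T$.

For $u\in\mathcal B\cap\operatorname{dom}g$, apply Lemma 3.6, and then the same inequality together with (3.19):

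$$\begin{aligned}\langle\bar\lambda,\tilde\epsilon\rangle+a\Gamma(\bar z)&\le\langle\bar\lambda,b(u)\rangle+a\Gamma(u)+\tfrac\sigma2\|u-z\|^2\\&\le(c^+-c)(u)+ag(u)+\tfrac{\mu a}2\|u\|^2+\tfrac\sigma2\|u-z\|^2+\tfrac{(n-1)^2\Theta^2}T .\end{aligned}$$

By definition,

$$W^+(u)=W(u)+(c^+-c)(u)+ag(u)+\mu a\langle u,u-\bar z\rangle-\Delta\Phi .$$

We also have $W(u)\ge s+\frac\sigma2\|u-z\|^2$ and $\langle u,u-\bar z\rangle\ge\frac12\|u\|^2-\frac12\|\bar z\|^2$. Combining these estimates gives

$$W^+\ge s-E\quad\text{on }\mathcal B.\tag{3.20}$$

This proves the claim for a full block.

*Step 3: partial blocks.* In a partial block, the minimizer of $W^+$ over $\mathcal B$ lies on the boundary of $\mathcal B$. By (3.20) and strong convexity, $W^+\ge s-E+D/8$ on the concentric ball of half the radius. Outside that ball, $W\ge s+D/8$. Hence $\max\{W,W^+\}\ge s-E+D/8$ on $\operatorname{dom}g$.

If the maximum of two finite convex functions on a convex set is bounded below by a constant, then some convex combination of them has the same lower bound [21]. The chosen $t$ therefore satisfies $(1-t)W+tW^+\ge s-E+D/8$.

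Finally, $\Phi$ is convex in $(A,Ax)$, being a maximum of perspective functions plus constants. The other terms of $W$ are affine in $(A,Ax,c)$. The estimate function of the new state is thus at least $(1-t)W+tW^+$. ∎

## 4 Proof of Theorem 2.1

Initially, $\mathrm{KL}(\lambda^\star|\,\bar\lambda)\le\log m$. Each update of $\bar\lambda$ is an entropic projection onto a convex set containing $\lambda^\star$. By (1.5) with $\theta=0$, it decreases $\mathrm{KL}(\lambda^\star|\,\bar\lambda)$ by at least $\mathrm{KL}(\bar\lambda_{\rm new}|\,\bar\lambda_{\rm old})$. At a restart, this amount exceeds $c_0$. There are therefore at most $1+c_0^{-1}\log m$ phases.

Consider a phase starting at $x$. Both $\Lambda^\circ$ and $\Lambda$ meet $\mathcal C(x)$, so Lemma 3.5 gives

$$\max\{\|x-x^\circ\|,\|x-x^\star\|\}\le\hat R\le24\kappa^2\|x-x^\star\| .$$

In particular, $\hat R=0$ implies $x=x^\star$. Otherwise, Lemma 3.4 applies.

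Whenever the phase computes $y^{k+1}$, the set $\mathcal C(y^k)$ meets $\Lambda^\circ$. Two applications of Lemma 3.5 give $\|y^k-x^\star\|\le24\kappa^2\|y^k-x^\circ\|$, and hence $\|x^\circ-x^\star\|\le25\kappa^2\|y^k-x^\circ\|$. By Lemma 3.4,

$$\|y^{k+1}-x^\star\|\le\|y^{k+1}-x^\circ\|+25\kappa^2\|y^k-x^\circ\|\le C_3\kappa^{9/2}\rho^{k+1}\|x-x^\star\|$$

for a constant $C_3\ge1$.

A restart reuses the last call. Multiplying the bounds over the phases therefore gives

$$\|\hat x^N-x^\star\|\le(C_3\kappa^{9/2})^{1+c_0^{-1}\log m}\,\rho^N\,\|x^0-x^\star\| ,$$

which proves the theorem. ∎

## 5 Proof of Theorem 2.2

The first inequality is monotonicity in $m$. For the second, it suffices to obtain the factor $1+O(\eta)$ and then rescale $\eta$. Write $\mathcal N_1=\mathcal N(\varepsilon,1)$, and use the normalization of Section 3.2.

Run FC-OGM with

$$n=\lceil1/\eta\rceil+2,\qquad J\ge4096\,n^6\eta^{-4}\log(2m),\qquad T=\frac{\eta R^2}{4\log(2m)},\qquad D=\frac{16R^2}{\eta J}.$$

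Then $E\le\eta R^2/(4J)\le D/16$. By (3.17) and Lemma 3.8, after at most $J$ full blocks and $J'$ partial blocks,

$$s\ge-\frac{\eta R^2}2+\frac{J'R^2}{\eta J}.$$

Since $s\le R^2/2$, we get $J'\le\eta J$. The method therefore stops after at most $1+(1+\eta)(n+2)J$ calls. By (3.16), its final state satisfies

$$A\Big(F(x)-F(x^\star)-\tfrac\mu2\|x-x^\star\|^2\Big)+\tfrac{1+2\mu A}2\|z-x^\star\|^2\le\tfrac{1+\eta}2R^2 .\tag{5.1}$$

*Case 1: $\mu=0$.* Lemma 3.8 gives $A\ge(n-2)^2J^2/2$, so the error is at most $(1+\eta)/((n-2)J)^2$. Taking the smallest admissible $J$ that makes this at most $\varepsilon$ yields

$$\mathcal N(\varepsilon,m)\le(1+O(\eta))\,\varepsilon^{-1/2}+O(\eta^{-11}\log(2m)).\tag{5.2}$$

Proposition 1.2 gives

$$\varepsilon^{-1/2}\le\mathcal N_1+O(\log(\mathcal N_1+2))\le(1+\eta)\mathcal N_1+O(1/\eta),$$

which proves the inequality in this case. The limit $N^2\mathcal R_N(m_N)\to1$ follows from (5.2), with $\eta$ arbitrarily small, and from Proposition 1.2.

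*Case 2: $0<r\le\eta/n$.* Define $\omega\ge0$ by $\sinh^2\omega=2\mu A$, so that $\sigma=\cosh^2\omega$. Since $\mu\ge r^2$, a full block increases $\sinh\omega$ by at least $(n-2)r\cosh\omega$. For $t\ge0$,

$$\sinh(\omega+t)\le\sinh\omega+(e^t-1)\cosh\omega .$$

Hence a full block increases $\omega$ by at least $\log(1+(n-2)r)\ge(1-\eta/2)(n-2)r$.

Define $\omega_\varepsilon>0$ by $\cosh^2\omega_\varepsilon=1/\varepsilon$. Since $\varepsilon\le1/4$, we have $\omega_\varepsilon\tanh\omega_\varepsilon\ge1$, and so $\cosh((1+\eta)\omega_\varepsilon)\ge(1+\eta)\cosh\omega_\varepsilon$. By (5.1), it suffices to reach $\omega\ge(1+\eta)\omega_\varepsilon$. Therefore

$$\mathcal N(\varepsilon,m)\le(1+O(\eta))\,\omega_\varepsilon/r+O(\eta^{-11}\log(2m)).\tag{5.3}$$

To compare this with $\mathcal N_1$, define $\omega_k\ge0$ by $\sinh^2\omega_k=qB_k$. The recursion in Proposition 1.2 gives $\sqrt{B_k}\ge k$, and hence $\sqrt{1+B_k}\le\sqrt{B_k}+1/(k+1)$. It follows that

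$$\omega_{k+1}-\omega_k\le\frac{\sinh\omega_{k+1}-\sinh\omega_k}{\cosh\omega_k}\le\frac r{1-q}\Big(1+r+\frac1{k+1}\Big).$$

Proposition 1.2 also gives $\omega_{\mathcal N_1}\ge\omega_\varepsilon$. Thus

$$\frac{\omega_\varepsilon}r\le\frac{(1+r)\mathcal N_1+2\sqrt{\mathcal N_1}}{1-q}\le(1+O(\eta))\mathcal N_1+O(1/\eta).$$

Together with (5.3), this settles the case.

*Case 3: $r>\eta/n$.* Here we use FC-TMM. Theorem 2.1 and (1.6) give

$$\mathcal N(\varepsilon,m)\le1+\frac{\log(1/\varepsilon)+C\log(2\kappa)\log(2m)}{2\log(1/\rho)},\qquad\mathcal N_1\ge\frac{\log(1/\varepsilon)-\log(1/r)}{2\log(1/\rho)} .$$

Since $\log(1/\rho)\ge r>\eta/n$, the two bounds differ by $O(\eta^{-3}\log(2m))$. ∎

## 6 Proof of Theorem 2.3

In this section, constants may depend on $q$. Normalize $L-\mu=1$ and $x^0=0$, and take $h=\max$ and $g=0$. The components are indexed by the leaves of a tree. The first calls reveal the relevant leaf one level at a time, and that leaf then presents a hard smooth problem.

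*Step 1: parameters.* We have $(1-\rho^2)^2=r^2(1+\rho)^2>2r^2\rho/(1+r)=2\mu\rho^2$. We can therefore fix $\beta\in(\rho^2,1)$ such that

$$\gamma=\frac{(1-\beta)^2-2\mu\beta}{2(1-\beta)}>0 .$$

By scaling, take $R^2=4\beta/(1-\beta)$. Let $M\ge16$ be an integer, chosen below in terms of $q$ only. Set

$$\delta=2/\sqrt M,\qquad n=\min\{N,\lfloor\log m/\log M\rfloor\}.$$

For $1\le j\le n+1$, put $\xi_j=\beta^{j/2}$ and $b_j=t_j+\mu\xi_j$, where $t_j=(1-\beta)\xi_j$ for $j\le n$ and $t_{n+1}=0$. For $j\le n$, let

$$H_j(s)=\max_{0\le t\le t_j}\big(ts-\tfrac12t^2\big).$$

This function is convex and $1$-smooth, with

$$H_j(0)=H_j'(0)=0,\qquad H_j'(\xi_j)=t_j,\qquad H_j(\xi_j)=t_j\xi_j-\tfrac12t_j^2 .$$

Fix a deterministic method with queries $y_1,\dots,y_N$ and output $y_{N+1}$. Take an $M$-ary tree with its root at level $1$ and its leaves at level $n+1$. Assign to its nodes orthonormal vectors $d_v$, all orthogonal to $y_1$. We identify a leaf with its path $\pi=(\pi_1,\dots,\pi_{n+1})$.

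We will select a leaf $v=(v_1,\dots,v_{n+1})$, orthonormal vectors $u_1,\dots,u_{n+1}$, and a finite-dimensional subspace $Z\ni u_{n+1}$ orthogonal to $u_1,\dots,u_n$. The components are

$$f_\pi(x)=\tfrac\mu2\|x\|^2-\sum_{j=1}^{n+1}b_j\langle d_{\pi_j},x\rangle+\sum_{\substack{j\le n\\\pi_{j+1}=v_{j+1}}}H_j(\langle u_j,x\rangle)+\mathbf 1_{\pi=v}\,H_{n+1}(P_Zx).\tag{6.1}$$

Here $P_Z$ is the orthogonal projection, and $H_{n+1}:Z\to\mathbb R_+$ is convex and $1$-smooth, with zero value and gradient at $0$. Every $f_\pi$ is then $L$-smooth and $\mu$-strongly convex. There are $M^n\le m$ components, and we repeat one to obtain exactly $m$.

*Step 2: the resisting oracle.* Once $y_j$ is known, we choose $v_j$ and $u_j$. Write

$$e_j=d_{v_j},\qquad E_j=\operatorname{span}\{e_j,u_j\},\qquad Y_j=\operatorname{span}\{y_1,\dots,y_j\}+E_1+\dots+E_{j-1}.$$

We maintain the invariant

$$\sum_{w\text{ in the subtree rooted at }v_j}\|P_{Y_j}d_w\|^2\le\delta^2 .\tag{6.2}$$

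It holds for the root $v_1$. Passing from $Y_j$ to $Y_{j+1}$ adds at most three dimensions, so the sum in (6.2) grows to at most $4$. Some child $v_{j+1}$ of $v_j$ then satisfies (6.2).

Let $\mathcal D$ be the span of the vectors of the subtree rooted at $v_j$. By (6.2), the operator $P_{\mathcal D}P_{Y_j}$ has norm at most $\delta^2$ on $\mathcal D$. Solve $x-P_{\mathcal D}P_{Y_j}x=e_j$ in $\mathcal D$, and put $\tilde u=x-P_{Y_j}x$. Then

$$\tilde u\perp Y_j,\qquad P_{\mathcal D}\tilde u=e_j,\qquad\|\tilde u\|^2=\langle x,e_j\rangle\le(1-\delta^2)^{-1}.$$

Set $u_j=\tilde u/\|\tilde u\|$. This vector is orthogonal to $Y_j$ and to the vectors of all strict descendants of $v_j$, and $\|u_j-e_j\|\le\sqrt2\,\delta$. In particular, the spaces $E_j$ are mutually orthogonal.

Finally, let $Z=\operatorname{span}\{u_{n+1}\}\oplus Z_0$. Here $Z_0$ has large finite dimension and is orthogonal to $Y_{n+1}$, to $u_{n+1}$, and to all the $d_w$.

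For $k\le n$, the terms $H_j$ with $j\ge k$ have zero value and gradient at $y_k$. The other terms in (6.1) are determined by $v_1,\dots,v_k$ and $u_1,\dots,u_{k-1}$. The first $n$ calls can therefore be answered consistently with all later choices, including the choice of $H_{n+1}$.

*Step 3: the minimizer of $f_v$ minimizes $F$.* Let $x^\star$ minimize $f_v$. This function splits over $E_1,\dots,E_n$, $E_{n+1}\oplus Z_0$, and their orthogonal complement. Accordingly, write $x^\star=x_1+\dots+x_{n+1}$.

For $j\le n$, the gradient of the $E_j$-part at $\xi_je_j$ has norm $O(\delta\xi_j)$. By strong convexity,

$$x_j=\xi_je_j+O(\delta\xi_j).$$

For the last part,

$$\|x_{n+1}\|\le b_{n+1}/\mu=\xi_{n+1},\qquad x_{n+1}=P_Zx^\star+\xi_{n+1}(e_{n+1}-P_Ze_{n+1}).$$

For small $\delta$, we get $\|x_j\|\le2\xi_j$ for all $j$, and hence $\|x^\star\|\le R$.

Let $\pi\ne v$, and let $j\le n$ be the last level at which $\pi_j=v_j$. The vector $d=\sum_{i>j}b_id_{\pi_i}$ has norm $O(\xi_j)$. It is orthogonal to $E_1,\dots,E_j$, to every $e_i$, and to $Z_0$. The formulas above and $u_{n+1}=e_{n+1}+O(\delta)$ give $\langle d,x^\star\rangle=O(\delta\xi_j^2)$. Since $H_{n+1}\ge0$,

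$$\begin{aligned}f_\pi(x^\star)-f_v(x^\star)&\le\sum_{i>j}b_i\xi_i-\sum_{i=j}^n\big(t_i\xi_i-\tfrac12t_i^2\big)+O(\delta\xi_j^2)\\&=\mu\sum_{i>j}\xi_i^2+\tfrac12\sum_{i=j}^nt_i^2-t_j\xi_j+O(\delta\xi_j^2)\\&\le(-\gamma+O(\delta))\,\xi_j^2 .\end{aligned}$$

Fix $M$ large enough that this is negative and $\|x^\star\|\le R$. Then $F(x^\star)=f_v(x^\star)$. Since $F\ge f_v$, the point $x^\star$ minimizes $F$, for every admissible $H_{n+1}$.

*Step 4: the remaining calls.* The point $P_Zx^\star$ minimizes the function

$$f_Z(x)=\tfrac\mu2\|x\|^2+\langle g_0,x\rangle+H_{n+1}(x)\quad\text{on }Z,\qquad g_0=-b_{n+1}P_Ze_{n+1}.$$

As $H_{n+1}$ varies, $f_Z$ ranges over all $L$-smooth, $\mu$-strongly convex functions on $Z$ with value $0$ and gradient $g_0$ at the origin.

We build a method for an arbitrary $L$-smooth, $\mu$-strongly convex function $\tilde f$ on $Z$. It first queries $0$, and it returns $0$ if the gradient vanishes. Otherwise, it uses this gradient to choose $t>0$ and an orthogonal map $U$ such that

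$$f_Z(x)=t^{-2}\big(\tilde f(tUx)-\tilde f(0)\big)$$

has gradient $g_0$ at $0$. It then simulates the last $N-n$ calls of the given method on (6.1), and returns $tUP_Zy_{N+1}$.

This method makes $N-n+1$ calls to $\tilde f$. Relative errors are unchanged by the substitution $x\mapsto tUx$. By Proposition 1.2 and (1.6), there is therefore a choice of $H_{n+1}$ for which

$$\|y_{N+1}-x^\star\|^2\ge\|P_Z(y_{N+1}-x^\star)\|^2\ge r\rho^{2(N-n+1)}\|P_Zx^\star\|^2 .$$

Moreover, $\|P_Zx^\star\|\ge\|g_0\|/L\ge q\,\xi_{n+1}/2$. Hence

$$\mathcal R_N(m)\ge c\,(\beta/\rho^2)^n\rho^{2N}$$

for some $c>0$ depending only on $q$. Since $\beta>\rho^2$ and $n\ge\min\{N,\log m\}/\log M-1$, the theorem follows. ∎

## 7 Conclusion

The optimal linear rate and the optimal leading constant of smooth minimization both extend to fully composite problems with subexponentially many components. Up to a factor $1+\eta$, composition adds only $O_\eta(\log m)$ oracle calls. In the strongly convex case, this order is sharp.

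These are results on oracle complexity. Each iteration solves an auxiliary convex problem involving $h$ and $g$, and our constants are far from practical. FC-OGM also needs the bound $R$, whereas FC-TMM does not.

We have not determined the exact finite-horizon risk for $m\ge2$, which would be the full counterpart of [1]. The sharp dependence on $\eta$ in Theorem 2.2 is also open, as is the exact power of $m$ between Theorems 2.1 and 2.3.
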